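# Conformal Prediction Calibrated in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold calibration asks an online conformal predictor for correct coverage conditional on the threshold it is using. We ask whether coverage can also hold conditional on the thresholds it will use later. We fix a family of rules that select rounds by reading the sequence of thresholds, and we find the optimal coverage error for families of polynomial size. One round of lookahead changes the rate from $T^{-1/2}$ to $T^{-1/3}$, up to logarithms. If the rules may read the entire sequence, an adaptive adversary can force constant error. Against an oblivious adversary the error can still be made to vanish, whatever the rules are, and the optimal rate is $\Theta(1/\sqrt{\log T})$.

## 1 Introduction

In each round of online conformal prediction, a learner picks a threshold $q_t$ and outputs the labels whose conformal score is at most $q_t$. The round is covered if the score $s_t$ of the true label is at most $q_t$, and the target coverage is $1-\delta$. Average coverage can be attained with uninformative sets. Bastani et al. (2022) therefore require *threshold calibration*: coverage must be correct on the rounds whose threshold falls in any given bucket. Their algorithm, MVP, achieves this against smooth adversaries.

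A record of prediction sets is often read after the fact. An analyst may pick out the calm stretches, the days before a jump, or the sets that are smaller than their neighbors. These selections use only thresholds, but threshold calibration does not protect them, because later thresholds carry information about earlier errors. A learner that raises its threshold exactly when it misses has coverage zero on the rounds preceding an increase. Even the true conditional quantiles can fail in this way, since tomorrow's quantile may reveal today's score.

We ask whether any learner can be calibrated on selections made in hindsight. The table gives the answer for worst-case families of $\mathrm{poly}(T)$ selection rules, with $\delta$ and the smoothness of the scores held fixed.

| The rules may read | Adversary | Coverage error |
|---|---|---|
| Past and present thresholds | adaptive | $\tilde O(T^{-1/2})$, previously known |
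| Also the next $k$, for fixed $k\ge1$ | adaptive | $\tilde\Theta(T^{-1/3})$ |
| All thresholds | oblivious | $\Theta(1/\sqrt{\log T})$ |
| All thresholds | adaptive | $\Theta(1)$ |

**Bounded Lookahead:** We extend MVP so that it plans a block of thresholds by backward induction. For $N$ rules that look $k$ rounds ahead, its error is $O((k\log N/T)^{1/3})$ (Theorem 3.1). The exponent is optimal already for $k=1$ (Theorem 4.1).

**Unlimited Lookahead:** Our main result allows arbitrary functions of the whole sequence (Theorem 3.2). The learner cannot tell which rounds count until the interaction ends, and each correction it makes may change the selection. The proof shows that a learner who looks at a suitably sparse random sample of the scores reveals little about the past. A coding construction gives a matching lower bound (Theorem 4.3).

**The Role of Adaptivity:** An adversary who reacts to the thresholds can force constant error with $2T+2$ rules (Theorem 4.2). So the main result needs its assumption of an oblivious adversary.

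### 1.1 Additional Related Work

Adversarial coverage guarantees begin with Gibbs and Candès (2021) and Gupta et al. (2022). Calibration on general families of subsequences goes back to Lehrer (2001) and Sandroni et al. (2003). Noarov et al. (2023), Ramalingam et al. (2025) and Hu et al. (2025) give recent rates and algorithms. In all of these works, membership of a round is determined once its prediction is made. We know of no earlier adversarial guarantee for selection by future predictions. Jin and Ren (2024) obtain coverage after selection, under exchangeability.

Sandroni (2003) shows that a finite-horizon test passed by the true forecaster can be passed without knowing the distribution. The true forecaster need not pass our tests. Collina et al. (2026) prove a $\tilde\Omega(T^{2/3})$ lower bound for cumulative multicalibration error, using orthogonal families of groups as we do. Their error sums over forecast values. Ours is a maximum over rules, and lookahead is the cause of the slower rate.

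Our proofs use several known ideas:

- The minimax argument for calibration is due to Hart (2022), and blocking is standard in online learning (Arora et al., 2012).
- The identity in Lemma 3.3 is an erasure-channel form of the relation between filtering and smoothing (Guo et al., 2005), and of the area theorem (Ashikhmin et al., 2004).
- Lemma 3.4 combines random pinning (Montanari, 2008) with an information bound on selection bias (Russo and Zou, 2016).
- A search over time scales also yields logarithmic rates in selective prediction (Drucker, 2013; Qiao and Valiant, 2019).
- The lower bounds use noisy binary search (Feige et al., 1994) and list decoding with side information (Guruswami, 2003).

## 2 Preliminaries

### 2.1 Notation

We write $[T]=\{1,\dots,T\}$ and $q=q_{1:T}=(q_1,\dots,q_T)$. For $A\subseteq[T]$, we write $A_{<t}=A\cap[t-1]$ and $Y_A=(Y_t)_{t\in A}$. Entropy $H$ and mutual information $I$ are in nats. We fix $\delta\in(0,1)$ and set
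$$v_t=\mathbb 1[s_t\le q_t]-(1-\delta).$$

### 2.2 Online Uncertainty Quantification in Hindsight

In round $t$ the adversary chooses a distribution for $s_t\in[0,1]$. The learner, who does not see this distribution, draws $q_t\in[0,1]$. Then $s_t$ is drawn, and both values are revealed. Both players may use private randomness.

The adversary is *$L$-smooth* if all its distributions have density at most $L$. This implies the $(\rho,rm)$-smoothness of Bastani et al. with $\rho=L/(rm)$. An *adaptive* adversary may use past scores and past thresholds. An *oblivious* adversary may not use the thresholds. Oblivious adversaries include every time series with bounded conditional densities, and every fixed sequence perturbed by independent smooth noise.

**Definition 2.1.** A *selection rule* is a measurable map $S$ from threshold sequences to subsets of $[T]$. It has *lookahead $k$* if, for each $t$, whether $t\in S(q)$ depends only on the thresholds up to round $t+k$.

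**Definition 2.2.** For a family $\mathcal S$ of $N$ rules known to the learner, the *hindsight coverage error* is
$$\mathrm{Err}=\frac1T\max_{S\in\mathcal S}\Big|\sum_{t\in S(q)}v_t\Big|.$$

A rule that selects a fraction $\beta$ of the rounds thus has coverage within $\mathrm{Err}/\beta$ of the target.

**Example 2.1.** Threshold calibration uses the rules $\{t:q_t\text{ is in bucket }i\}$, which have lookahead $0$. The rule $\{t:q_{t+1}>q_t\}$ has lookahead $1$. Fitting a changepoint model to $q$ and selecting its longest segment has unlimited lookahead.

Any rule can be intersected with a group of rounds fixed in advance, such as the periodic groups in the time series experiments of Bastani et al. Remark 4.1 explains why we exclude groups that are revealed online.

## 3 Our Algorithms and Analysis

Both of our learners use the grid $\Gamma=\{0,1/r,\dots,1\}$, where $r=\lceil LT\rceil$.

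The first learner ignores the scores inside each block. It therefore knows the distribution of its own remaining thresholds in the block, and can compute the probability that a rule will select the current round. It applies the sign-change step of MVP to these probabilities.

> **Algorithm 1: Block MVP$(k,B)$**
>
> Split $[T]$ into blocks of length $B$, the last possibly shorter. Call a round *interior* if it is not among the last $k$ of its block. Set $\lambda=\sqrt{2\ln(2N)/(BT)}$. For each block:
>
> 1. Give each pair $(S,\sigma)\in\mathcal S\times\{\pm1\}$ probability $p(S,\sigma)\propto\exp(\lambda\sigma V_S)$, where $V_S$ sums $v_t$ over the interior rounds of earlier blocks that $S$ selects.
> 2. For interior $t$, let $w_t(q)=\sum_{S,\sigma}p(S,\sigma)\,\sigma\,\mathbb 1[t\in S(q)]$. For other $t$, let $w_t=0$.
> 3. Working backward through the block, define the distribution of $q_t$ given each prefix $q_{1:t-1}$. Let $C_t(a)=\mathbb E[w_t(q)\mid q_{1:t-1},q_t=a]$, computed from the distributions already defined for later rounds.
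>    - If $C_t(0)\ge0$, choose $0$. Otherwise, if $C_t(1)\le0$, choose $1$.
>    - Otherwise, take the first adjacent pair $a<a'$ in $\Gamma$ with $C_t(a)<0\le C_t(a')$. Randomize between them so that $\mathbb E\,C_t(q_t)=0$.
> 4. Play the block according to these distributions.

**Theorem 3.1.** *Let $\mathcal S$ consist of $N$ rules with lookahead $k$, and let $B\le T$. Against every adaptive $L$-smooth adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Err}\le\frac{2k}{B}+\sqrt{\frac{2B\ln(2N)}{T}}+\frac1T.$$
*For $k\ge1$, the choice $B=\min\{T,\lceil(k^2T/\ln 2N)^{1/3}\rceil\}$ gives $\mathbb E\,\mathrm{Err}=O\big((k\ln(2N)/T)^{1/3}\big)$.*

**Remark 3.1.** Suppose there are $m\ge2$ buckets, and the rules decide on round $t$ from the buckets of $q_{t-k},\dots,q_{t+k}$. By backward induction, $C_t$ depends only on the last $k+1$ buckets. The algorithm is then a dynamic program that takes amortized time $Nm^{O(k+1)}$ per round.

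**Theorem 3.2.** *Let $\mathcal S$ be any family of $N$ rules, and suppose $J=\lfloor\log_{64}(T/\ln 2N)\rfloor\ge1$. There is a learner such that, against every oblivious $L$-smooth adversary,*
$$\mathbb E\,\mathrm{Err}\le\sqrt{\frac{\ln L}{J}}+2^{-J}.$$

**Remark 3.2.** For $L\ge2$, the bound is $O(\sqrt{\log L/\log T})$ for as many as $\exp(T^{0.99})$ rules. This learner is the solution of a finite zero-sum game. We do not have an efficient implementation.

### 3.1 Analysis for Bounded Lookahead

*Proof of Theorem 3.1.* Condition on the history before round $t$, and let $F$ be the distribution function of $s_t$. If the algorithm takes its first option, then $v_t<0$ almost surely and $C_t(0)\ge0$. If it takes the second, then $v_t>0$ and $C_t(1)\le0$. In both cases $C_t(q_t)v_t\le0$. In the remaining case,
$$\mathbb E[C_t(q_t)v_t]=\Pr[q_t=a']\;C_t(a')\,\big(F(a')-F(a)\big)\le L/r\le 1/T.$$
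Given the history and $q_t$, the remaining thresholds of the block depend only on fresh coins, so they are independent of $s_t$. Hence $\mathbb E[w_t(q)v_t]=\mathbb E[C_t(q_t)v_t]\le1/T$.

In a block of length $B_j$, each $V_S$ changes by at most $B_j$. By Hoeffding's lemma, $\ln\sum_{S,\sigma}e^{\lambda\sigma V_S}$ grows over the block by at most $\lambda\sum_t w_t(q)v_t+\lambda^2B_j^2/2$. Since $\sum_jB_j^2\le BT$, the final values satisfy
$$\mathbb E\max_S|V_S|\le1+\frac{\ln 2N}{\lambda}+\frac{\lambda BT}{2}=1+\sqrt{2BT\ln 2N}.$$
At most $2kT/B$ rounds are not interior. Adding these and dividing by $T$ gives the bound. ∎

### 3.2 Analysis for Unlimited Lookahead

Let $Y_t=\lceil rs_t\rceil\in[r]$. For thresholds in $\Gamma$, the value $v_t$ is a function of $(q_t,Y_t)$. An oblivious $L$-smooth adversary induces a law $P$ on $[r]^T$ with
$$P(y_{1:t})\le (L/r)\,P(y_{1:t-1})\qquad\text{for all }t\text{ and }y.$$
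These laws form a polytope. There are finitely many deterministic learners that map past values of $Y$ to $\Gamma$, and the expected error of each is linear in $P$. By the minimax theorem, it suffices to attain the bound when $P$ is known.

Fix $P$. Let $A\subseteq[T]$ contain each round independently with probability $\eta$, independently of $Y$. In what follows, entropies are computed for fixed $A$ and then averaged. Define
$$f(\eta)=\frac1T\sum_t\mathbb E\,H(Y_t\mid Y_{A_{<t}}),\qquad g(\eta)=\frac1T\sum_t\mathbb E\,H(Y_t\mid Y_{A\setminus\{t\}}).$$
These measure the uncertainty in a score at the time of prediction and in hindsight. Both are nonincreasing in $\eta$. We first find a sampling rate at which hindsight adds little.

**Lemma 3.3.** *Some $\eta\in\{4^{-2J},\dots,4^{-J-1}\}$ satisfies $f(\eta)-g(2\eta)\le 2\ln L/J$.*

*Proof.* Let $h(\eta)=\mathbb E\,H(Y_A)/T$. The chain rule gives $h(\eta)=\eta f(\eta)$.

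The quantity $\mathbb E\,H(Y_A)$ is multilinear in the inclusion probabilities of the rounds. Its partial derivative for round $t$ is $\mathbb E\,H(Y_t\mid Y_{A\setminus\{t\}})$, so $h'=g$. By monotonicity,
$$g(2\eta)\ge\frac{h(4\eta)-h(2\eta)}{2\eta}=2f(4\eta)-f(2\eta)\ge 2f(4\eta)-f(\eta).$$
Thus $f(\eta)-g(2\eta)\le2\big(f(\eta)-f(4\eta)\big)$.

Smoothness gives $\ln(r/L)\le f\le\ln r$. Over the $J$ listed powers of four, the differences $f(\eta)-f(4\eta)$ telescope to at most $\ln L$. One of them is therefore at most $\ln L/J$. ∎

The learner draws $A$ at this rate. In round $t$ it computes the law $P_t$ of $Y_t$ given $Y_{A_{<t}}$, and plays the smallest grid point whose coverage under $P_t$ is at least $1-\delta$. Every atom of $P_t$ is at most $1/T$, so $|\mathbb E_{P_t}v_t|\le1/T$.

**Lemma 3.4.** *This learner satisfies*
$$\mathbb E\,\mathrm{Err}\le\eta+\frac1T+\sqrt{\frac{f(\eta)-g(2\eta)}{2}+\frac{\ln 2N}{2\eta T}}.$$

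*Proof.* Let $W=(S,\sigma)$ be the rule and sign that attain the error, with ties broken in a fixed order. Then $W$ is a function of $(A,Y)$ that takes at most $2N$ values, and
$$\mathrm{Err}=\frac1T\sum_t\omega_tv_t,\qquad \omega_t=\sigma\,\mathbb 1[t\in S(q)].$$

Draw an independent copy $A'$ of $A$, and fix both sets. Let $Q_t$ be the law of $Y_t$ given $Z_t=(W,Y_{A\cup A'_{<t}})$. The whole sequence $q$ is a function of $Y_A$, so $Z_t$ determines $q_t$ and $\omega_t$. Pinsker's inequality gives
$$\mathbb E[\omega_tv_t\mid Z_t]\le 1/T+\sqrt{\mathrm{KL}(Q_t\,\|\,P_t)/2}.\tag{1}$$
For $t\notin A$,
$$\begin{aligned}\mathbb E\,\mathrm{KL}(Q_t\|P_t)&=H(Y_t\mid Y_{A_{<t}})-H(Y_t\mid Z_t)\\&\le\Big[H(Y_t\mid Y_{A_{<t}})-H(Y_t\mid Y_{(A\cup A')\setminus\{t\}})\Big]+I(Y_t;W\mid Y_{A\cup A'_{<t}}).\end{aligned}$$
Both terms on the right are nonnegative for every $t$, including $t\in A$.

The set $A\cup A'$ is a sample with rate at most $2\eta$. So the bracket averages, over $t$, $A$ and $A'$, to at most $f(\eta)-g(2\eta)$. For the second term, the chain rule gives
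$$\sum_{t\in A'}I(Y_t;W\mid Y_{A\cup A'_{<t}})=I(Y_{A'};W\mid Y_A)\le\ln 2N.$$
The event $t\in A'$ has probability $\eta$ and is independent of $(A,A'_{<t})$. So the second term averages to at most $\ln(2N)/(\eta T)$.

The rounds in $A$ contribute at most $\eta$ to $\mathbb E\,\mathrm{Err}$. Applying (1) and Jensen's inequality to the other rounds proves the lemma. ∎

*Proof of Theorem 3.2.* Our choice of $\eta$ gives $\ln(2N)/(\eta T)\le4^{-J}$. The two lemmas bound the expected error by
$$\sqrt{\ln L/J}+2^{-J}/\sqrt2+4^{-J-1}+1/T.$$
Since $T\ge64^J\ln2$, the last three terms sum to at most $2^{-J}$. ∎

## 4 Lower Bounds

In each theorem of this section, the rules and the adversary are fixed before the learner is chosen. Constants may depend on $\delta$, and $T$ is sufficiently large. We write $D=T\cdot\mathrm{Err}$.

A *low* score is uniform on $[0,1/2]$, and a *high* score is uniform on $[1/2,1]$. We set $b_t=1$ if $q_t<1/2$, and $b_t=-1$ otherwise.

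### 4.1 One Round of Lookahead

**Theorem 4.1.** *There are at most $4T+4$ rules with lookahead $1$, and an adaptive $2$-smooth adversary, such that every learner has $\mathbb E\,\mathrm{Err}=\Omega(T^{-1/3})$.*

The adversary keeps one type of score until the learner adapts to it. Adapting often is penalized in hindsight, and adapting rarely leaves long biased stretches.

*Proof.* Call a round *deep* if $q_t\le\frac12-\frac\delta4$ or $q_t\ge\frac12+\frac{1-\delta}4$. Time is split into phases, each ending with its first deep round. Independently for each phase, its scores are all low with probability $1-\delta$, and all high otherwise.

Let $X=\mathbb 1[\text{low}]-(1-\delta)$ for the current phase, and let $\bar v_t$ be the mean of $v_t$ given $q_t$ and the type of the phase. Let $M$ be the number of deep rounds, and put $c=\delta(1-\delta)/2$.

*Deep rounds must be informative.* On a deep round with $b_t=1$, we have $\bar v_t\le(1-\frac\delta2)X-c$. On a deep round with $b_t=-1$, we have $\bar v_t\ge\frac{1+\delta}2X+c$. Include the two rules that select these kinds of rounds. They have no lookahead, so their sums of $v_t$ and of $\bar v_t$ agree in expectation. Both coefficients of $X$ lie in $[1/2,1]$, and therefore
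$$\mathbb E\sum_{t\text{ deep}}b_tX\ge c\,\mathbb EM-4\,\mathbb ED.\tag{2}$$

*Informative rounds are costly in hindsight.* Almost surely $b_tv_t\le b_tX$. Since $b_{t+1}-b_t\in\{0,-2b_t\}$, we have
$$(b_{t+1}-b_t)\,v_t\ge(b_{t+1}-b_t)\,X.\tag{3}$$
Include the two rules that select the non-deep rounds $t<T$ with $b_{t+1}>b_t$ and with $b_{t+1}<b_t$. Summing (3) over the non-deep rounds $t<T$ gives
$$4D\ge\sum_{\text{phases}}X\,(b_{\rm last}-b_{\rm first}).$$
The first threshold of a phase is independent of the phase's type, so the terms $Xb_{\rm first}$ have mean zero. At most one phase is unfinished. Together with (2), this gives
$$c\,\mathbb EM\le8\,\mathbb ED+1.\tag{4}$$

*Long phases are biased.* Let $W_j$ be the sum of $v_t$ over the non-deep rounds of phase $j$. On these rounds $\mathrm{sign}(X)\bar v_t\ge c$, so $\mathbb E\|W\|_1\ge c(T-\mathbb EM)$.

Take a Hadamard matrix of order between $T$ and $2T$. For each row and each sign, include the rule that selects the non-deep rounds of those phases $j$ whose entry in the row has that sign. Parseval's identity gives $\|W\|_2\le2D$.

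The vector $W$ has at most $M+1$ nonzero entries, and $\|W\|_1\le T$. So for any $R>0$,
$$\|W\|_1\le2D\sqrt R+T(M+1)/R.$$
If $\mathbb EM>T/2$, then (4) proves the theorem. Otherwise take $R=4(\mathbb EM+1)/c$, which gives $\sqrt R\,\mathbb ED\ge cT/8$. By (4), $R=O(\mathbb ED+1)$. Hence $\mathbb ED=\Omega(T^{2/3})$. ∎

**Remark 4.1.** Groups revealed online are incompatible with even one round of lookahead. Let each odd round have a fresh type, drawn as above. Let the next round repeat that type and display it as a feature. Multivalid coverage on the two displayed groups and two buckets forces $b_{t+1}=\mathrm{sign}(X)$ for all but $o(T)$ odd $t$. Summing (3) over odd $t$ then gives constant error on the odd rounds at which $b$ rises or on those at which it falls.

### 4.2 Unlimited Lookahead and Adaptive Adversaries

**Theorem 4.2.** *There are $2T+2$ rules and an adaptive $2$-smooth adversary such that every learner has $\mathbb E\,\mathrm{Err}\ge\delta(1-\delta)\lfloor T/3\rfloor/(4T)$.*

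*Proof.* The adversary draws $U$ uniformly from $[0,1]$. Each round has a query $c_t$, and the score is low if $U<c_t$ and high otherwise. We read $b_t=1$ as the answer "low" and $b_t=-1$ as the answer "high".

The queries come from a pointer that walks on the tree of dyadic intervals, starting at $[0,1]$. In each of $n=\lfloor T/3\rfloor$ triples of rounds, the queries are the left endpoint, the right endpoint and the midpoint of the current interval. If the first two answers place $U$ inside the interval, the pointer moves to the half indicated by the third. Otherwise it moves to the parent, or stays if it is at the root. Leftover rounds query $0$.

Let $I^*$ be the smallest dyadic interval containing both $U$ and the current interval. Let $\Phi$ be the depth of $I^*$ minus the tree distance from the pointer to $I^*$. A triple with three correct answers raises $\Phi$ by one, and any other triple lowers it by at most one. If $M$ answers are wrong in total, the final value of $\Phi$ is at least $n-2M$. So at least $n-2M$ distinct intervals containing $U$ have had a triple played at them.

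Consider the first triple played at such an interval. No query before the midpoint lies in its interior, so $U$ is still uniform on it. The third answer is therefore wrong with probability $1/2$. Hence $\mathbb EM\ge(n-2\,\mathbb EM)/2$, and $\mathbb EM\ge n/4$.

The queries are functions of the thresholds, so a rule can sort the rounds by $c_t$, breaking ties by time. For each $j\in\{0,\dots,T\}$, include two rules:

- one selects, among the first $j$ rounds in this order, those with $b_t=1$;
- the other selects, among the remaining rounds, those with $b_t=-1$.

For $j=|\{t:c_t\le U\}|$, these two rules partition the wrong answers. Every round selected by the first is missed, and every round selected by the second is covered. Thus $D\ge\delta(1-\delta)M$. ∎

### 4.3 Unlimited Lookahead and Oblivious Adversaries

**Theorem 4.3.** *There are $\exp(O(\log^{2/3}T))\le T$ rules and an oblivious $\frac32$-smooth adversary such that every learner has $\mathbb E\,\mathrm{Err}=\Omega(1/\sqrt{\log T})$.*

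We outline the argument here and give the proof in Appendix A. The adversary superimposes $\Theta(\log T)$ signals, one for each time scale, each of strength $\Omega(1/\sqrt{\log T})$. Each signal encodes a random part of the next finer signal from the recent past.

Some rule guesses the coarsest signal, so the thresholds must follow that signal. Whenever they follow a signal, a rule can decode it and check whether the earlier thresholds followed the next finer one. The finest signal is unpredictable. Some check must therefore fail, and a failed check costs the strength of one signal.

## A Omitted Proofs from Section 4

We prove Theorem 4.3. In this appendix, rounds are numbered from $0$.

### A.1 The Adversary

**Parameters.** Let $K=2^{20}$. For an even integer $d$ and $0\le i\le d$, set
$$n=64K\lceil d^{1/3}\rceil,\qquad w_i=K^{d-i}n,\qquad u_i=2^iw_0=(2K)^iw_i,\qquad \ell_i=nu_i.$$
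Take the largest even $d$ with $3\ell_d\le T$. Then $d=\Theta(\log T)$ and $\ell_d=\Omega(T)$.

**The tree.** Form a binary tree with nodes $(i,j)$, for $0\le j<2^{d-i}$. The leaves are at level $0$, and the children of $(i,j)$ are $(i-1,2j)$ and $(i-1,2j+1)$. Each node has three intervals of rounds:

- its *shadow* $[j\ell_i,(j+1)\ell_i)$;
- its *window* $[(j+2)\ell_i,(j+3)\ell_i)$;
- its *span* $[j\ell_i,(j+3)\ell_i)$.

The window of a child ends before the window of its parent begins. The span of a node contains the windows of all its descendants. Any two windows are nested or disjoint.

**The messages.** Each window at level $i$ is split into $n$ *units* of length $u_i$. A unit carries a *symbol* of $w_i$ bits, written as a *word* in $\{\pm1\}^{u_i}$. At the leaves, the symbols are independent and uniform, and each is its own word.

An inner node has a *payload* of $nw_i/2$ bits. A Reed–Solomon code expands the payload into $n$ symbols, any $n/2$ of which determine it. Each unit maps its symbol to a word through its own codebook, which we fix in Lemma A.1. The payload lists two items for each child:

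1. A fresh uniform sample of $n/(16K)$ of the child's units, with their symbols. This takes $n+nw_i/16$ bits.
2. If the child is not a leaf, a *fingerprint* of the child's payload. We read that payload as a polynomial with $16K$ coefficients over the field of size $2^{nw_i/32}$, and record a fresh uniform point and the value there. This takes $nw_i/16$ bits.

These items fit in the payload, and the remaining bits are zero.

**The scores.** Let $\phi_i(t)$ be the letter at round $t$ of the level-$i$ word covering $t$, or a fresh fair sign if there is no such word. Put
$$\theta_t=\tfrac12\,\mathrm{Maj}\big(\phi_0(t),\dots,\phi_d(t)\big)+\sum_{i=0}^d2^{-i-2}\phi_i(t)\in[-1,1].$$
When the letters are independent and fair, $\theta_t\phi_i(t)$ has mean
$$\alpha_i=2^{-i-2}+\tfrac12\tbinom{d}{d/2}2^{-d}\ \ge\ \max\Big\{2^{-i-2},\ \frac1{4\sqrt d}\Big\}.$$

Let $\kappa=\min\{\delta,1-\delta\}/3$. Let $\psi$ equal $1$ on $[1-\delta-\kappa,\,1-\delta+\kappa]$ and fall linearly to $0$ at both ends of $[0,1]$. Given the choices above, the scores are independent, and $s_t$ has distribution function $q+\kappa\theta_t\psi(q)$. Its density lies in $[1/2,3/2]$.

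### A.2 Tracking and Faults

Let $\bar v_t=q_t+\kappa\theta_t\psi(q_t)-(1-\delta)$. Let $y_t$ be $(1-\delta-q_t)/\kappa$ clipped to $[-1,1]$, and define $e_t$ by
$$\bar v_t=\kappa(\theta_t-y_t)+e_t.$$
If $q_t>1-\delta+\kappa$, then $0\le e_t\le\bar v_t$. If $q_t<1-\delta-\kappa$, then $\bar v_t\le e_t\le0$. Otherwise $e_t=0$. Include the two rules that select the first two kinds of rounds. They have no lookahead, so
$$\mathbb E\sum_t|e_t|\le2\,\mathbb ED.\tag{5}$$

The *correlation* of two sequences on a unit is the average of their product. A word at level $i$ is *tracked* if its correlation with $y$ on its unit is at least $\alpha_i/2$. A node is *legible* if at least half of its true words are tracked. The *list* of an inner node consists of all payloads at least half of whose words are tracked. It can be computed from the thresholds in the node's window.

A node at level $i$ is *faulty* if any of the following holds.

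- **(a)** Two words in one of its codebooks have correlation above $\alpha_i^2/8$.
- **(b)** On one of its units, $\phi_i$ and $\theta$ have correlation below $3\alpha_i/4$.
- **(c)** On one of its units, $\phi_i$ and $v-\bar v$ have correlation below $-\kappa\alpha_i/8$.
- **(d)** It is a legible leaf.
- **(e)** It is an illegible non-root node, and fewer than a quarter of its sampled words are untracked.
- **(f)** It is a non-root inner node, (a) does not hold, and a wrong payload in its list matches its fingerprint.

Let $\Lambda$ be the total length of the windows of faulty nodes.

**Lemma A.1.** *The codebooks can be fixed so that $\mathbb E\Lambda\le(d+1)\,\ell_d\,e^{-\Omega(n)}$ for every learner.*

*Proof.* We have $\alpha_i^2u_i\ge n/16$ for all $i$, and $\alpha_i^4u_i\ge512w_i$ for $i\ge1$.

First draw all codebook entries independently and uniformly. By Hoeffding's inequality, (a) has probability at most
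$$n4^{w_i}e^{-\alpha_i^4u_i/128}=e^{-\Omega(n)}.$$
The symbols do not depend on the codebooks, so all the letters $\phi_i(t)$ are independent and fair. Hence (b) also has probability $e^{-\Omega(n)}$. Neither event involves the learner. Fix codebooks for which their expected contribution to $\Lambda$ is at most its average.

Given the adversary's messages, $v_t-\bar v_t$ is a martingale difference sequence. Azuma's inequality bounds the probability of (c) by $e^{-\Omega(n)}$. It does the same for (d), since a leaf's letter $\phi_0(t)$ is independent of $q_t$ and of all earlier rounds.

The sample and the evaluation point drawn for a node affect only rounds after its window. They are therefore independent of its true words and of the thresholds in its window. Hoeffding's inequality for sampling without replacement bounds the probability of (e) by $e^{-\Omega(n)}$.

Finally, suppose (a) does not hold, and that $M$ words of one codebook are tracked. Applying Cauchy–Schwarz to their sum gives
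$$M\alpha_i/2\le\sqrt{M+M^2\alpha_i^2/8},$$
so $M\le8/\alpha_i^2\le128d$. Any $n/2$ symbols determine a payload, so the list has at most $2^n(128d)^{n/2}$ members. Each wrong member matches the fingerprint with probability at most $16K\,2^{-n^2/32}$. Since $n\gg\log d$, event (f) has probability $e^{-\Omega(n)}$.

The windows at each level have total length $\ell_d$. Summing over the levels proves the lemma. ∎

### A.3 The Rules

For each possible payload of the root, we define a decoder that reads the thresholds.

If fewer than half of that payload's words are tracked, the decoder *stops* at the root and *exposes* the untracked words. Otherwise it adopts the payload and visits both children. On visiting a node, it proceeds as follows.

- If the node is an inner node and some member of its list matches the fingerprint in the parent's adopted payload, the decoder adopts the first such member and visits both children.
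- Otherwise, it stops at the node. Among the sampled words given by the parent's adopted payload, it exposes those that are untracked.

If an adopted payload cannot be parsed, the decoder stops at both children and exposes nothing there.

The shadows of the stopping nodes partition $[0,\ell_d)$. Among their windows, keep those that are maximal under inclusion. If a stopping window lies inside a kept window $[a,a+\ell)$, its shadow lies inside $[a-2\ell,a+\ell)$. The kept windows are thus disjoint, and their total length is at least $\ell_d/3$.

Each decoder gives two rules. They select the rounds of the exposed words of kept nodes whose letter is $+1$ and $-1$, respectively. Together with the two rules used for (5), there are $2^{n^2/2+1}+2=\exp(O(d^{2/3}))$ rules.

*Proof of Theorem 4.3.* Consider the decoder that starts from the true payload of the root. Call a kept node *clean* if neither it nor any of its ancestors is faulty. The other kept windows lie in spans of faulty nodes, so their total length is at most $3\Lambda$.

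On the path to a clean node, every adopted payload is correct, because (a) and (f) are excluded. The clean node itself is illegible. For a leaf this holds because (d) is excluded. For an inner node it holds because the decoder would otherwise have continued.

Since (e) is excluded, at least $n/(64K)$ true words of a clean node are exposed. Each is untracked, and (b) and (c) are excluded. On the unit of each exposed word, the correlation of $\phi_i$ with $v-e$ is therefore at least
$$\kappa\alpha_i\Big(\frac34-\frac12-\frac18\Big)\ge\frac{\kappa}{32\sqrt d}.$$
Subtracting the sums of $v_t$ selected by the decoder's two rules gives
$$2D\ \ge\ \frac{\kappa}{2048K\sqrt d}\Big(\frac{\ell_d}{3}-3\Lambda\Big)-3\Lambda-\sum_t|e_t|.$$
By Lemma A.1, $\mathbb E\Lambda=o(\ell_d/\sqrt d)$. Taking expectations and using (5), we obtain
$$4\,\mathbb ED=\Omega(\ell_d/\sqrt d)=\Omega(T/\sqrt{\log T}).\qquad∎$$
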